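# A Short Proof of Logarithmic Neyman Regret for Clipped Second Moment Tracking

Claude

*Autonomous unpublished manuscript*

## Abstract

Adapting the treatment allocation during an experiment can reduce the variance of an estimate of the Average Treatment Effect (ATE). Neopane, Ramdas and Singh (2024) showed that the Clipped Second Moment Tracking (ClipSMT) algorithm does so with logarithmic Neyman regret. Their analysis uses two families of iterated-logarithm confidence sequences and about a dozen auxiliary lemmas. We give a proof of about one page, whose only outside tools are the inequalities of Ville and Markov. With probability $1-\delta$, the regret after $T$ rounds is $O(\pi_*^{-2}\log(8/\delta)\log T)$ plus a polynomial term independent of $T$, where $\pi_*\le\frac12$ is the Neyman allocation. A time-uniform version also holds. These bounds imply the explicit bound behind the original $\widetilde O(\pi_*^{-1}\log T)$ statement, and for a fixed horizon they remove its $\log\log T$ factor. A separate lower bound shows that $\pi_*^{-2}$ is the correct dependence once no problem parameter is suppressed.

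## 1 Introduction

A randomized trial assigns each unit to treatment with some probability, called the allocation. The allocation that gives the most precise estimate of the ATE is the Neyman allocation. It depends on the unknown outcome distributions, so an experimenter has to learn it while the trial runs. The Neyman regret measures the variance lost in doing so.

The most direct approach is to plug empirical moments into the formula for the Neyman allocation and clip the result away from $0$ and $1$. This is ClipSMT. Neopane, Ramdas and Singh (2024), henceforth NRS, proved that its Neyman regret is logarithmic with high probability and polynomial in the problem parameters.

Their proof is long because of a feedback loop. The allocations determine the sample counts, the counts determine the estimation errors, and the errors determine the next allocations. NRS carry time-dependent confidence intervals around this loop three times.

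In this paper, we shorten the argument with three observations.

1. **The sample counts can be skipped.** One supermartingale bounds the estimation error directly in terms of the cumulative assignment probability, which the algorithm controls.
2. **A constant accuracy ends the clipping phase.** Once the error is below one fixed threshold, clipping stops and each arm is played with probability at least $\pi_*/2$. This is already the right order and needs no refinement.
3. **The later rounds need not all be accurate at once.** The regret is a sum, so a tail bound for each round and Markov's inequality suffice.

The complete proof is in Appendices A and B.

## 2 Related Works

Optimal allocation originates with Neyman (1934). Hahn et al. (2011), Kato et al. (2020) and Cook et al. (2024) gave adaptive designs with asymptotic guarantees, and ClipSMT is a variant of the last of these. Dai et al. (2023) obtained $\widetilde O(\sqrt T)$ Neyman regret for fixed outcome sequences.

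The closest work is NRS. The algorithm, the theorem, and the division into a clipping phase and a concentration phase are theirs. So is the idea of using a crude bound on the allocations to obtain a better one. Later results concern other algorithms: an optimistic design (Neopane et al., 2025), a gradient method (Noarov et al., 2025), and batched designs with assignment probabilities bounded away from zero (Li and Simchi-Levi, 2026). We know of no other proof of the theorem for ClipSMT.

Our tools are classical. Lemma 1 is a Chernoff bound made uniform in time by Ville's inequality, a method treated systematically by Howard et al. (2020). The fact that the square root of a binomial proportion concentrates at a rate free of its mean goes back to Okamoto (1959). Our averaging step is a form of the fact that $e$ times a geometric mean of dependent p-values is a p-value; see Vovk and Wang (2020), who credit Mattner.

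## 3 Preliminaries

**Problem Setup.** An instance consists of two distributions $\nu(0),\nu(1)$ on $[0,1]$. Let $\mathcal F_t$ be generated by the first $t$ rounds. In round $t$, an algorithm picks an $\mathcal F_{t-1}$-measurable allocation $\pi_t$, draws $A_t\sim\mathrm{Bernoulli}(\pi_t)$, and observes an outcome $R_t$. Given $\mathcal F_{t-1}$ and $A_t$, the outcome has law $\nu(A_t)$. We write $m_a>0$ for the square root of the uncentered second moment of $\nu(a)$, and $S=m_0+m_1\le2$.

**The Neyman Regret.** The Neyman loss and its minimizer, the Neyman allocation, are

$$f(\pi)=\frac{m_1^2}{\pi}+\frac{m_0^2}{1-\pi},\qquad \pi_*=\frac{m_1}{S}.$$

Indeed $f(\pi_*)=S^2$, and expanding the square verifies

$$f(\pi)-f(\pi_*)=\frac{\big(\pi m_0-(1-\pi)m_1\big)^2}{\pi(1-\pi)}=\frac{S^2(\pi-\pi_*)^2}{\pi(1-\pi)}.\tag{1}$$

The Neyman regret is

$$\mathfrak R_T=\sum_{t=1}^T r_t,\qquad r_t=f(\pi_t)-f(\pi_*)\ge0 .$$

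The variance of the adaptive Horvitz–Thompson estimate of the ATE exceeds its variance under the fixed allocation $\pi_*$ by $\mathbb E[\mathfrak R_T]/T^2$.

**Notation.** Let $N_t(a)$ be the number of plays of arm $a$ in the first $t$ rounds, and define $\hat m_t(a)\in[0,1]$ by

$$N_t(a)\,\hat m_t(a)^2=\sum_{s\le t}\mathbf 1[A_s=a]\,R_s^2 .$$

When $N_t(a)=0$, any default value in $[0,1]$ is allowed. We also set

$$\varepsilon_t=\max_{a}|\hat m_t(a)-m_a|,\qquad q_t=\min(\pi_t,1-\pi_t),\qquad Q_t=\sum_{s\le t}q_s,$$

and $H_T=\sum_{j\le T}1/j\le1+\log T$.

## 4 Algorithm

As in NRS, we label the arms so that $\pi_*\le\frac12$, that is, $m_1\le m_0$.

### 4.1 The ClipSMT Algorithm

Let $c_t=\frac12t^{-1/3}$. In round $t$, ClipSMT computes

$$\tilde\pi_t=\frac{\hat m_{t-1}(1)}{\hat m_{t-1}(0)+\hat m_{t-1}(1)}\qquad\text{and plays}\qquad \pi_t=\min\big(1-c_t,\max(\tilde\pi_t,c_t)\big).$$

The ratio $0/0$ may be given any value in $[0,1]$. Clipping ensures $q_t\ge c_t$, and in particular $q_1=\frac12$.

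### 4.2 Understanding the Finite Sample Behavior of ClipSMT

Both phases of the analysis rest on one inequality, in which the sample counts do not appear.

**Lemma 1.** *For every algorithm and all $w,x>0$,*

$$\mathbb P\big(\exists t:\ Q_t\ge w\ \text{ and }\ \varepsilon_t>x\big)\le4e^{-wx^2/2}.$$

Fix $\delta\in(0,1)$ and define

$$L=\log\frac8\delta,\qquad \tau=\Big\lceil\big(16L/m_1^2\big)^{3/2}\Big\rceil,\qquad \mathcal E=\big\{\varepsilon_t\le m_1/2\ \text{ for all }t\ge\tau\big\}.$$

The exploration forced by clipping makes $\mathcal E$ likely, and on $\mathcal E$ the clipping phase is over by round $\tau$.

**Lemma 2.** *For ClipSMT, $\mathbb P(\mathcal E)\ge1-\delta/2$. On $\mathcal E$, every $t>\tau$ satisfies*

$$\pi_t=\tilde\pi_t,\qquad q_t\ge\pi_*/2,\qquad r_t\le4\varepsilon_{t-1}^2/\pi_* .$$

From then on $Q_t$ grows linearly, so Lemma 1 gives each round of the concentration phase an exponential tail.

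**Lemma 3.** *For ClipSMT, all integers $j\ge1$ and all $z>0$,*

$$\mathbb P\Big(\mathcal E\ \text{ and }\ r_{\tau+j}>\frac{16z}{\pi_*^2\,j}\Big)\le4e^{-z}.$$

### 4.3 Bounding the Neyman Regret

Summing over rounds gives the main result.

**Theorem 4.1.** *Run ClipSMT with $c_t=\frac12t^{-1/3}$, and let $B=4m_0^2\tau^{4/3}=O(m_0^2m_1^{-4}L^2)$.*

*(a) For each $T\ge1$, with probability at least $1-\delta$,*

$$\mathfrak R_T\le B+\frac{16}{\pi_*^2}\,(L+1)\,H_T .$$

*(b) With probability at least $1-\delta$, simultaneously for all $T\ge1$,*

$$\mathfrak R_T\le B+\frac{32}{\pi_*^2}\,\big(L+1+2\log(2+\log_2H_T)\big)\,H_T .$$

Integrating (a) over $\delta\in(0,1)$ also gives $\mathbb E[\mathfrak R_T]=O(\pi_*^{-2}H_T+m_0^2m_1^{-4})$, which bounds the excess variance itself.

### 4.4 Comparisons with Prior Work

**Comparison with the theorem of NRS.** Their Theorem 4.1 states the regret as $\widetilde O(\pi_*^{-1}\log T)$. This abbreviates the bound at the end of the theorem's proof in their Appendix A.2,

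$$\mathfrak R_T\le B'+K\,\ell(T,\delta)\log T.\tag{2}$$

Here $B'$ is independent of $T$, and $\ell(T,\delta)=\log\log T+L$ up to absolute constants (we take $T\ge3$). The coefficient is

$$K=\frac{16}{S^2}\left(\frac1{\sqrt{m_0(1-\pi_*)}}+\frac1{\sqrt{m_1\pi_*}}\right)^2=\frac{16}{m_0^2m_1}\cdot\frac1{\pi_*},$$

where we substituted $m_0=S(1-\pi_*)$ and $m_1=S\pi_*$. Their notation therefore suppresses the factor $1/(m_0^2m_1)$, as well as $\ell$ and $B'$.

Theorem 4.1(b) implies (2) up to absolute constants, for all instances and all horizons at once:

- Our leading coefficient satisfies $16/\pi_*^2=m_0^2S\,K\le2K$.
- Our factor $L+1+2\log(2+\log_2H_T)$ is $O(\ell(T,\delta))$, with a triple logarithm in place of the double one.
- Their $B'$ is a phase length of order at least $m_1^{-9/2}L^{3/2}$ times a per-round cost of order at least $m_0m_1^{-1/2}L^{1/2}$. Hence $B=O(B')$.

The abbreviated statement also holds with no parameter hidden in the leading term. The bound in (b) is $o(\log T\log\log T)$, so it is at most $\pi_*^{-1}\ell(T,\delta)\log T$ plus a constant depending only on $m_0,m_1,\delta$. In this form, no algorithm can make the additive constant polynomial, as Appendix C shows.

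**Comparison with the proof of NRS.** Lemma 1 replaces both of their confidence sequences, and their optimization over the possible values of $N_t(1)$. The fixed threshold in $\mathcal E$ gives $\tau$ in closed form, so no inequality of the form $t^p\ge c+c'\log\log t$ has to be solved. It also gives $q_t\ge\pi_*/2$ directly, which removes their intermediate floor $\pi_{\min}$ and the lemmas that refine it.

**Comparison with later analyses.** Neopane et al. (2025) simplify the analysis by changing the algorithm. Their design targets the augmented estimator, is built from iterated-logarithm confidence sequences, and also has leading term $\pi_*^{-2}\log T$. Noarov et al. (2025) bound the expected regret of a gradient method whose step size uses a known lower bound on the outcomes. Neither result covers ClipSMT.

## 5 Conclusion

The logarithmic regret of ClipSMT follows from one maximal inequality, used once in each phase, and an average of tail bounds. The main saving comes from measuring information by assignment probabilities instead of sample counts. A natural next question is whether the augmented estimator, for which the outcome means must also be learned, admits an equally short analysis.

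## References

- J. Broder and P. Rusmevichientong (2012). Dynamic pricing under a general parametric choice model. *Operations Research* 60.
- T. Cook, A. Mishler and A. Ramdas (2024). Semiparametric efficient inference in adaptive experiments. *CLeaR*.
- J. Dai, P. Gradu and C. Harshaw (2023). Clip-OGD: An experimental design for adaptive Neyman allocation in sequential experiments. arXiv:2305.17187.
- R. Gill and B. Levit (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* 1.
- J. Hahn, K. Hirano and D. Karlan (2011). Adaptive experimental design using the propensity score. *Journal of Business & Economic Statistics* 29.
- S. Howard, A. Ramdas, J. McAuliffe and J. Sekhon (2020). Time-uniform Chernoff bounds via nonnegative supermartingales. *Probability Surveys* 17.
- M. Kato, T. Ishihara, J. Honda and Y. Narita (2020). Efficient adaptive experimental design for average treatment effect estimation. arXiv:2002.05308.
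- J. Li and D. Simchi-Levi (2026). Semiparametric efficiency in sequential experiments: Characterization and design via average propensity. arXiv:2606.31190.
- O. Neopane, A. Ramdas and A. Singh (2024). Logarithmic Neyman regret for adaptive estimation of the average treatment effect. arXiv:2411.14341; *AISTATS* 2025. Our references are to the arXiv text of November 2024.
- O. Neopane, A. Ramdas and A. Singh (2025). Optimistic algorithms for adaptive estimation of the average treatment effect. arXiv:2502.04673.
- J. Neyman (1934). On the two different aspects of the representative method. *Journal of the Royal Statistical Society* 97.
- G. Noarov, R. Fogliato, M. Bertran and A. Roth (2025). Stronger Neyman regret guarantees for adaptive experimental design. arXiv:2502.17427.
- M. Okamoto (1959). Some inequalities relating to the partial sum of binomial probabilities. *Annals of the Institute of Statistical Mathematics* 10.
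- J. Ville (1939). *Étude critique de la notion de collectif*. Gauthier-Villars.
- V. Vovk and R. Wang (2020). Combining p-values via averaging. *Biometrika* 107.

## Appendix A: Analysis of ClipSMT

### A.1 Bounding the Neyman Regret (Theorem 4.1)

In every round, $r_t\le f(\pi_t)\le2m_0^2/c_t=4m_0^2t^{1/3}$. The first $\tau$ rounds therefore cost at most $B$.

For the remaining rounds, put

$$Z_j=\mathbf 1_{\mathcal E}\cdot\frac{\pi_*^2\,j}{16}\,r_{\tau+j},\qquad \bar Z_T=\frac1{H_T}\sum_{j=1}^T\frac{Z_j}{j}.$$

On $\mathcal E$, for every $T$,

$$\mathfrak R_T\le\mathfrak R_{\tau+T}\le B+16\,\pi_*^{-2}H_T\,\bar Z_T.\tag{3}$$

By Lemma 3, $\mathbb E(Z_j-u)_+=\int_u^\infty\mathbb P(Z_j>z)\,dz\le4e^{-u}$ for $u>0$. Since $\bar Z_T$ is a convex combination of the $Z_j$, Markov's inequality and the convexity of $z\mapsto(z-u)_+$ give

$$\mathbb P(\bar Z_T>u+1)\le\mathbb E(\bar Z_T-u)_+\le4e^{-u}.\tag{4}$$

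For (a), take $u=L$. The right side of (4) equals $\delta/2$, and $\mathbb P(\mathcal E^c)\le\delta/2$ by Lemma 2. Now apply (3).

For (b), let $T_k$ be the largest integer with $H_{T_k}\le2^k$, for $k\ge1$. Apply (4) at each $T_k$ with $u=L+\log(k(k+1))$. These failure probabilities sum to $\delta/2$. Given $T$, choose $k=\lfloor\log_2H_T\rfloor+1$. Then $\mathfrak R_T\le\mathfrak R_{T_k}$, $H_{T_k}\le2H_T$ and $k(k+1)\le(2+\log_2H_T)^2$, so (3) at $T_k$ gives the claim. ∎

### A.2 Clipping Phase (Lemma 2)

Clipping gives $Q_t\ge\tau c_\tau=\frac12\tau^{2/3}\ge8L/m_1^2$ for all $t\ge\tau$. Lemma 1 with $w=8L/m_1^2$ and $x=m_1/2$ yields $\mathbb P(\mathcal E^c)\le4e^{-L}=\delta/2$.

By definition, $\tilde\pi_t\,\hat m_{t-1}(0)=(1-\tilde\pi_t)\,\hat m_{t-1}(1)$. Combining this with $S(\tilde\pi_t-\pi_*)=\tilde\pi_tm_0-(1-\tilde\pi_t)m_1$ gives

$$S\,|\tilde\pi_t-\pi_*|=\Big|\tilde\pi_t\big(m_0-\hat m_{t-1}(0)\big)-(1-\tilde\pi_t)\big(m_1-\hat m_{t-1}(1)\big)\Big|\le\varepsilon_{t-1}.\tag{5}$$

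Suppose that $\mathcal E$ holds and $t>\tau$. Then (5) gives $|\tilde\pi_t-\pi_*|\le\pi_*/2$. Since $\pi_*\le\frac12$, it follows that $\tilde\pi_t\in[\pi_*/2,\,1-\pi_*/2]$.

Also $c_t\le m_1/(8\sqrt L)\le\pi_*/2$, because $L>1$ and $m_1\le2\pi_*$. Hence $\pi_t=\tilde\pi_t$ and $q_t\ge\pi_*/2$.

Finally $\pi_t(1-\pi_t)\ge q_t/2\ge\pi_*/4$, so (1) and (5) give $r_t\le4\varepsilon_{t-1}^2/\pi_*$. ∎

### A.3 Concentration Phase (Lemma 3)

On the event in question, Lemma 2 and $q_1=\frac12$ give

$$Q_{\tau+j-1}\ge\frac12+\frac{(j-1)\pi_*}2\ge\frac{j\pi_*}2\qquad\text{and}\qquad\varepsilon_{\tau+j-1}^2>\frac{4z}{j\pi_*}.$$

The event is thus contained in the event of Lemma 1 with $w=j\pi_*/2$ and $x^2=4z/(j\pi_*)$, for which $wx^2/2=z$. ∎

## Appendix B: Supporting Lemma

We use Ville's inequality (Ville, 1939): a nonnegative supermartingale with $M_0=1$ satisfies $\mathbb P(\exists t:M_t\ge b)\le1/b$ for every $b>0$.

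*Proof of Lemma 1.* If $\varepsilon_t>x$, then for some arm $a$, either $\hat m_t(a)>m_a+x$ or $\hat m_t(a)<m_a-x$. Fix one of these four deviations. Write $m=m_a$, and let $y=m\pm x$ be its threshold. The deviation is impossible unless $0<y<1$, so assume this. In particular $x<1$.

Set $\lambda=\log(y/m)$ and let $R\sim\nu(a)$. Since $R^2\in[0,1]$, convexity gives

$$\mathbb E\,e^{\lambda R^2}\le1+(e^\lambda-1)m^2\le e^{my-m^2}.$$

Moreover $-\lambda y^2=y^2\log(m/y)\le my-y^2$. Together these show

$$\mathbb E\,e^{\lambda(R^2-y^2)}\le e^{-(y-m)^2}=e^{-x^2}\le1-x^2/2 .$$

Let $\xi_s=\mathbf 1[A_s=a]\,(R_s^2-y^2)$. Given $\mathcal F_{s-1}$, arm $a$ is played with probability at least $q_s$, so

$$\mathbb E\big[e^{\lambda\xi_s}\mid\mathcal F_{s-1}\big]\le1-q_sx^2/2\le e^{-q_sx^2/2}.$$

As $\sum_{s\le t}\xi_s=N_t(a)\,(\hat m_t(a)^2-y^2)$, the process

$$M_t=\exp\Big(\lambda N_t(a)\big(\hat m_t(a)^2-y^2\big)+Q_tx^2/2\Big)$$

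is a nonnegative supermartingale with $M_0=1$.

When the deviation occurs at time $t$, the numbers $\lambda$ and $\hat m_t(a)^2-y^2$ have the same sign. The first term of the exponent is then nonnegative for every value of $N_t(a)$, including zero. If also $Q_t\ge w$, then $M_t\ge e^{wx^2/2}$. By Ville's inequality, the probability that this ever happens is at most $e^{-wx^2/2}$. Summing over the four deviations finishes the proof. ∎

## Appendix C: Discussion on the Dependence on $\pi_*$

This appendix is not used in the proof of Theorem 4.1. It shows that the factor $\pi_*^{-2}$ is forced by the problem. The method is a standard route to logarithmic lower bounds; see, for example, Broder and Rusmevichientong (2012).

Let $\nu_\theta$ be the instance with control outcome identically $1$ and treatment outcome $\mathrm{Bernoulli}(\theta^2)$. It has $m_0=1$, $m_1=\theta$ and $\pi_*=\theta/(1+\theta)$.

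**Proposition C.1.** *Let $0<\mu\le\frac14$ and $T\ge\mu^{-12}$. For every algorithm, some $\theta\in[\mu,2\mu]$ satisfies*

$$\mathbb E_\theta[\mathfrak R_T]\ge\frac{\log T}{560\,\mu^2}.$$

We use the van Trees inequality (Gill and Levit, 1995) in the following form. Suppose the data take finitely many values, with probabilities that are positive and continuously differentiable in $\theta$ on a compact interval, and have Fisher information $I(\theta)$. Let $\theta$ have a continuously differentiable prior density $g$ that vanishes at the endpoints. Then every estimator satisfies

$$\mathbb E(\hat\theta-\theta)^2\ge\Big(\int Ig+\int (g')^2/g\Big)^{-1}.$$

*Proof.* Take $g(\theta)\propto(\theta-\mu)^2(2\mu-\theta)^2$ on $[\mu,2\mu]$, for which $\int(g')^2/g=40/\mu^2$. Let $\rho$ be the prior average of $\mathbb E_\theta[\mathfrak R_T]$. It suffices to bound $\rho$ from below. Since $\mu\sqrt T\ge\mu^{-2}T^{1/4}\ge\frac14\mu^{-2}\log T$, we may assume $\rho\le\mu\sqrt T$. In particular $\pi_t\in(0,1)$ almost surely for $t\le T$.

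With $o_t=\pi_t/(1-\pi_t)$, identity (1) reads $r_t=(o_t-\theta)^2/o_t$. This is at least $o_t-2\theta$, and it increases in $o_t$ for $o_t\ge\theta$. Therefore, with $\hat\theta_t=\min(o_t,2\mu)$,

$$\pi_t\le o_t\le r_t+4\mu\qquad\text{and}\qquad r_t\ge\frac{(\hat\theta_t-\theta)^2}{2\mu}.$$

The score of the first $t-1$ rounds is a martingale whose $s$-th increment has conditional variance $4\pi_s/(1-\theta^2)\le6\pi_s$. So $\int Ig\le6\rho+24\mu t$ for $t\le T$.

For $\sqrt T\le t\le T$, both $\rho$ and $\mu^{-2}$ are at most $\mu t$. Applying the van Trees inequality to $\hat\theta_t$ gives

$$\mathbb E[r_t]\ge\frac1{2\mu\,(6\rho+24\mu t+40\mu^{-2})}\ge\frac1{140\,\mu^2t}.$$

The sum of $1/t$ over this range is at least $\log(\sqrt T/2)\ge\frac14\log T$, which proves the claim. ∎

Consequently, there is no algorithm and absolute constant $C\ge1$ for which

$$\mathfrak R_T\le C\,\pi_*^{-1}\big(\ell(T,\delta)+\log(1/m_1)\big)^C\log T+C\,(L/m_1)^C$$

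holds with probability $1-\delta$ for all instances with $\pi_*\le\frac12$, all $T\ge3$ and all $\delta$. To see this, take $T=\lceil\exp(\mu^{-C})\rceil$ and integrate over $\delta$. This would give $\mathbb E_\theta[\mathfrak R_T]=O(\mu^{-1-C}\log^C(1/\mu))$ uniformly on $[\mu,2\mu]$. For small $\mu$, that contradicts the lower bound $\mu^{-2-C}/560$ from Proposition C.1.
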